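\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\cO{\mathcal{O}}
\def\cG{\mathcal{G}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Para-Hermitian rational matrices in two variables}
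\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about structured linearizations of complex rational matrices $R(z,y)$ that are Hermitian on the torus $|z|=|y|=1$. When $R$ does not depend on $y$, Dopico, Noferini, Quintana and Van Dooren proved that $(1+z)R$ has a strongly minimal $*$-palindromic linearization. We look for a single $*$-palindromic pencil in $z$, with coefficients depending on $y$, that is a system matrix of $(1+z)R$ for every $y$ on the unit circle. Assuming that no denominator of $R$ has a factor $y-\eta$ with $\eta\neq0$, we prove that its least state dimension is $\delta+\kappa$. Here $\delta$ is the state dimension of a strongly minimal linearization for generic $y$, and $\kappa\le\delta$ is determined by jumps of the matrix Cauchy index. The lower bound holds for continuous coefficients, and it is attained with Laurent polynomial coefficients. If $R$ has no poles on the torus, or is semidefinite there, then $\kappa=0$ and the pencil is strongly minimal for all but finitely many $y$. With no assumption on the denominators, we also characterize the transfer functions of palindromic system matrices that have degree at most one in each variable and are minimal at all but finitely many points of $(\C\setminus\{0\})^2$. An example shows that in three variables Laurent polynomial coefficients may require more states than continuous ones.
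\end{abstract}

\section{Introduction}

Rational matrices that are Hermitian on the unit circle $S^1$ describe spectral densities and arise in discrete-time filtering and control. They often depend on a second variable, which may be a parameter of the model or the second frequency of a two-dimensional process. It is then natural to ask for one structured linearization that serves for all the values of that variable.

For a complex rational matrix $F(z,y)$ we write
\[
F^\sim(z,y):=F(1/\bar z,1/\bar y)^*,
\]
where $^*$ is the conjugate transpose. The same notation is used for any number of variables. We work with the following classes of matrices.

\begin{definition}\label{def:classes}
A rational matrix $F\in\C(z,y)^{m\times m}$ is \emph{para-Hermitian} if $F^\sim=F$, and \emph{palindromic} if $zF^\sim=F$. It is \emph{admissible} if the least common denominator of its entries has no factor $y-\eta$ with $\eta\in\C\setminus\{0\}$.
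\end{definition}

Admissibility just says that $F_\eta(z):=F(z,\eta)$ is a well defined rational matrix for every $\eta\ne0$. A palindromic pencil in $z$ has the form $M(y)+zM^\sim(y)$. At a point $\eta\in S^1$ that is not a pole of $M$ it becomes $M(\eta)+zM(\eta)^*$, a $*$-palindromic pencil in the usual sense \cite{MMMM}. If $\alpha\in\C\setminus\{0\}$, then $R$ is para-Hermitian exactly when
\[
H:=(\alpha+\bar\alpha z)R
\]
is palindromic.

The case of one variable was settled by Dopico, Noferini, Quintana and Van Dooren \cite[Theorems 4.3 and 4.9]{DNQV}, building on \cite{DQV}: the matrix $R(z)$ is para-Hermitian if and only if $H(z)$ has a strongly minimal $*$-palindromic linearization. Such a linearization has the least possible size, so in one variable the structure costs nothing.

For an admissible para-Hermitian $R(z,y)$, that theorem can be applied to each $H_\eta$ with $\eta\in S^1$. The resulting pencils have the same state dimension $\delta$, except at finitely many $\eta$ where they are smaller. The theorem does not say whether they can be assembled into one family. We prove that this is not always possible, and we determine the exact cost. To each point of the torus $S^1\times S^1$ we attach an integer, its \emph{local index}, which records how the poles of $H_\eta$ near that point change sign as $\eta$ moves. Let $\kappa$ be the largest sum of absolute values of local indices on a circle $y=\eta$. Our main result, Theorem~\ref{th:main}, gives the last two rows of Table~\ref{tab:results}. When $R$ does not depend on $y$ we have $\kappa=0$, and the theorem of \cite{DNQV} is recovered.

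\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
Structure of the pencil & Dependence on $y$ & Least state dimension\\ \hline
none & Laurent polynomial & $\delta$\\ \hline
$*$-palindromic & continuous on $S^1$ & $\delta+\kappa$\\ \hline
$*$-palindromic & Laurent polynomial & $\delta+\kappa$\\ \hline
\end{tabular}
\caption{Pencils in $z$ that are system matrices of $H_\eta$ for every $\eta\in S^1$, when $R$ is admissible and para-Hermitian.}
\label{tab:results}
\end{table}

\begin{remark}
Several lines of earlier work are related to this problem. Structured linearizations in one variable are studied in \cite{BistBehera,DasAlam,DNQV,DQV}. In several variables, the existence of symmetric pencils with a prescribed Schur complement is treated in \cite{BabuWelters,EOW}, with no minimality requirement. The first row of Table~\ref{tab:results} is a variant of classical realization theory over rings \cite{RWK,Sontag}. The closest structured results that we know concern definite problems: Kummert's minimal realization of lossless two-variable transfer functions \cite{Kummert}, and Hanselka's symmetric matrices over $\R[y]$ with a prescribed real-rooted characteristic polynomial \cite{Hanselka}. Like \cite{Hanselka}, we look for a self-dual lattice that is invariant under an operator. Enlarging an integral invariant lattice as far as possible is a standard technique for quadratic forms; see, for instance, \cite{BT}. To our knowledge, the local index obstruction for linearizations and the formula $\delta+\kappa$ are new.
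\end{remark}

Section~\ref{sec:prelim} collects the facts that we need on system matrices and on the Cauchy index, and defines $\kappa$. In Section~\ref{sec:impossible} we prove the lower bound. In Section~\ref{sec:mobius} we construct a family with $\delta$ states when $\kappa=0$, using M\"obius transforms. The main theorem is completed in Section~\ref{sec:main}, where the local indices are cancelled with $\kappa$ extra states. Section~\ref{sec:more} deals with system matrices that are linear in both variables (Subsection~\ref{subsec:both}) and with three variables (Subsection~\ref{subsec:three}). Section~\ref{sec:conclusions} contains conclusions and open questions.

\section{Preliminaries}\label{sec:prelim}

We set $\K:=\C(y)$ and $\Lambda:=\C[y,y^{-1}]$. For $\eta\neq0$, the ring $\cO_\eta\subset\K$ consists of the functions with no pole at $\eta$. The symbol $\F$ stands for $\C$ or $\K$. The signature of a Hermitian matrix, denoted by $\sig$, is the number of its positive eigenvalues minus the number of its negative ones.

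\subsection{Linear system matrices}

A \emph{system matrix} is a partitioned matrix of Laurent polynomials in $z$ over $\F$,
\[
L=\begin{bmatrix}-A&B\\ C&D\end{bmatrix},
\]
whose $n\times n$ \emph{state matrix} $A$ is regular, i.e., $\det A\not\equiv0$. The number $n\ge0$ is the \emph{state dimension}, and $F=D+CA^{-1}B$ is the \emph{transfer function}. We also say that $L$ is a system matrix of $F$. It is \emph{minimal} at a point if its first block row and its first block column have rank $n$ there. It is \emph{linear} if its entries are polynomials in $z$ of degree at most one. A linear $L$ is a \emph{strongly minimal linearization} of $F$ if it is minimal at every point of the algebraic closure of $\F$ and $zL(1/z)$ is minimal at $0$ \cite{DMQV,DQV}.

The \emph{local degree} of $F$ at a finite point is the sum of the partial multiplicities of that point as a pole of $F$. As the local degree at infinity we take that of $zF(1/z)$ at $0$. We denote the sum of all the local degrees by $\delta(F)$. We use Rosenbrock's theorem in the following local form \cite{DMQV,Rosen}: at a point where $L$ is defined, the local degree of $F$ is at most the order of vanishing of $\det A$, and the two are equal if $L$ is minimal there. For a linear $L$ this applies also to $zL(1/z)$ at $0$. Hence $n-\delta(F)$ is a sum of nonnegative local contributions.

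A linear system matrix $L$ over $\K$ is \emph{valid at} $\eta\ne0$ if its coefficients have entries in $\cO_\eta$ and $A_\eta$ is regular. In that case $L_\eta$ is a system matrix of $F_\eta$.

Let $\cG$ be the group of invertible matrices over $\F$ of the form $\left[\begin{smallmatrix}U&V\\0&I_m\end{smallmatrix}\right]$, with $U$ of size $n\times n$. For $P,Q\in\cG$, the map $L\mapsto P^\sim LQ$ preserves the transfer function and strong minimality. The next lemma restates classical realization theory in this language.

\begin{lemma}\label{lem:kalman}
Let $F\in\F(z)^{m\times m}$.
\begin{itemize}
\item[\rm(a)] $F$ has a strongly minimal linearization. Every linear system matrix of $F$ satisfies $n\ge\delta(F)$, with equality if and only if it is strongly minimal.
\item[\rm(b)] If $L$ and $L'$ are strongly minimal linearizations of $F$, then $L'=P^\sim LQ$ for a unique pair $P,Q\in\cG$. If both are palindromic, then $P=Q$.
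\item[\rm(c)] Let $\F=\K$ and let $L$ be a strongly minimal linearization of $F$. For all but finitely many $\eta$, $L$ is valid at $\eta$ and $L_\eta$ is strongly minimal, so that $\delta(F_\eta)=\delta(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
A transformation $F(z)\mapsto(cx+d)F\big(\frac{ax+b}{cx+d}\big)$, with $a,b,c,d\in\C$ and $ad\neq bc$, preserves $\delta(F)$. Applied to linear system matrices, it commutes with taking transfer functions and preserves strong minimality. We may therefore assume that $F=O(x)$ at infinity, and that the state matrices under consideration have invertible leading coefficients. A suitable map $L\mapsto P^\sim LQ$ then gives the form
\begin{equation}\label{eq:statespace}
\begin{bmatrix}T-xI&B\\ C&D_0+xD_1\end{bmatrix}
\end{equation}
with $T,B,C,D_0,D_1$ over $\F$. Here $D_0+xD_1$ is the polynomial part of $F$, and $\delta(F)$ is the McMillan degree of the strictly proper part. Strong minimality means that $(T,B,C)$ is controllable and observable. So (a) and the existence of $P,Q$ in (b) are Kalman's theorems on minimal realizations, which hold over any field \cite[Chapter 10]{KFA}. Part (c) holds because the controllability and observability matrices keep their ranks for all but finitely many $\eta$.

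For uniqueness, let $L$ be as in \eqref{eq:statespace} and let $P^\sim LQ=L$. The coefficient of $x$ forces $Q=\diag(U,I)$ and $P^\sim=\diag(U^{-1},I)$. Then $TU=UT$ and $CU=C$, and observability gives $U=I$. Finally, if $L$ and $L'=P^\sim LQ$ are palindromic, then also $L'=z(L')^\sim=Q^\sim LP$, so $P=Q$.
\end{proof}

\subsection{The Cauchy index and its jumps}

Let $F(\theta)$ be a matrix function that is meromorphic near $\theta_0\in\R$ and Hermitian for real $\theta$. On vector functions analytic at $\theta_0$, consider the Hermitian form
\begin{equation}\label{eq:resform}
(u,v)\longmapsto \operatorname*{Res}_{\theta=\theta_0}\,u(\bar\theta)^*F(\theta)v(\theta).
\end{equation}
We denote its rank by $\delta_{\theta_0}(F)$ and its signature by $\ind_{\theta_0}F$. By Rellich's theorem on the analytic diagonalization of analytic Hermitian matrices (see, e.g., \cite{BN}), for real $\theta$ near $\theta_0$ we can write
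\begin{equation}\label{eq:rellich}
F=U^*\diag\big(\epsilon_1(\theta-\theta_0)^{d_1},\dots,\epsilon_r(\theta-\theta_0)^{d_r},0\big)U,
\end{equation}
where $U$ is analytic and invertible, $\epsilon_j=\pm1$ and $d_j\in\mathbb Z$. An entry with $d_j<0$ contributes to \eqref{eq:resform} the reverse identity matrix of size $|d_j|$, multiplied by $\epsilon_j$. Thus
\begin{equation}\label{eq:localformula}
\delta_{\theta_0}(F)=\sum_{d_j<0}|d_j|,\qquad \ind_{\theta_0}F=\sum_{d_j<0,\ d_j\text{ odd}}\epsilon_j .
\end{equation}
In particular, $\delta_{\theta_0}(F)$ is the local degree. If $F$ is meromorphic near a compact interval $I$, then $\Ind_IF:=\sum_{\theta\in I}\ind_\theta F$ is its \emph{Cauchy index} on $I$ \cite{BA}.

\begin{lemma}\label{lem:cauchy}
The following statements hold for meromorphic Hermitian matrix functions.
\begin{itemize}
\item[\rm(a)] If $F=D+B^*GB$ with $B$ and $D$ analytic at $\theta$, then $|\ind_\theta G-\ind_\theta F|\le\delta_\theta(G)-\delta_\theta(F)$.
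\item[\rm(b)] If $A$ is analytic on $[a,b]$ and invertible at $a$ and $b$, then $\Ind_{[a,b]}A^{-1}=\frac12(\sig A(b)-\sig A(a))$.
\item[\rm(c)] The Cauchy index is preserved by multiplication by a positive analytic function, and by an analytic change of variable with positive derivative.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), the form \eqref{eq:resform} of $F$ is the form of $G$ evaluated at $(Bu,Bv)$. So neither its number of positive squares nor its number of negative squares exceeds that of $G$, and the inequality follows. For (b), apply \eqref{eq:rellich} to $A$: by \eqref{eq:localformula}, the signature of $A$ jumps by $2\ind_\theta A^{-1}$ at $\theta$. The operations in (c) do not change the $d_j$ or the $\epsilon_j$.
\end{proof}

For a rational matrix $F(z,y)$ we put
\[
\widehat F(\theta,\varphi):=e^{-i\theta/2}F(e^{i\theta},e^{i\varphi}),
\]
and similarly in one variable. Then $F$ is palindromic if and only if $\widehat F$ is Hermitian for real arguments.

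\begin{definition}\label{def:index}
Let $H$ be admissible and palindromic. Its \emph{local index} at $(\theta,\varphi)\in\R^2$ is
\[
\iota_H(\theta,\varphi):=\frac12\lim_{\varepsilon\to0^+}\lim_{t\to0^+}
\Big(\Ind_{[\theta-\varepsilon,\theta+\varepsilon]}\widehat H(\cdot,\varphi+t)-\Ind_{[\theta-\varepsilon,\theta+\varepsilon]}\widehat H(\cdot,\varphi-t)\Big).
\]
For $\eta=e^{i\varphi}$ we set
\[
\kappa_\eta(H):=\sum_{0\le\theta<2\pi}|\iota_H(\theta,\varphi)|,\qquad\text{and}\qquad \kappa(H):=\max_{\eta\in S^1}\kappa_\eta(H).
\]
\end{definition}

Lemma~\ref{lem:local}, whose proof does not use Section~\ref{sec:impossible}, shows that the limits exist, that the local indices are integers, and that they vanish outside a finite subset of the torus. Replacing $\theta$ by $\theta+2\pi$ changes the sign of $\widehat H$ and of $\iota_H$. So any half-open interval of length $2\pi$ can be used to compute $\kappa_\eta(H)$. Both $\delta$ and $\iota$ are additive under direct sums.

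\section{A nonzero local index cannot be crossed without extra states}\label{sec:impossible}

The signature of a state matrix is stable under perturbation at the points where that matrix is invertible. Therefore, a jump in the Cauchy index of $H$ must be offset by eigenvalues of the state matrix that do not come from poles of $H$. Theorem~\ref{th:obstruction} makes this precise, and it does not assume that the system matrices are linear.

\begin{theorem}\label{th:obstruction}
Let $H$ be admissible and palindromic, and let $\eta=e^{i\varphi}\in S^1$. For real $t$ near $0$, let $L^{(t)}(z)$ be a palindromic system matrix of $H(z,\eta e^{it})$, with state matrix $A^{(t)}(z)$. Assume that $A^{(t)}(z)$ is continuous in $t$ for each $z\in S^1$, and put
\[
E(t):=\sum_{0\le\theta<2\pi}\Big(\delta_\theta\big((\widehat A^{(t)})^{-1}\big)-\delta_\theta\big(\widehat H(\cdot,\varphi+t)\big)\Big).
\]
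Then $2\kappa_\eta(H)\le E(t)+E(-t)$ for all sufficiently small $t>0$.
\end{theorem}

\begin{proof}
Let $\theta_1,\dots,\theta_s\in[0,2\pi)$ be the points with $\iota_H(\theta_j,\varphi)\ne0$. Take intervals $I_j=[\theta_j-\varepsilon,\theta_j+\varepsilon]$, with $\varepsilon$ so small that they are disjoint modulo $2\pi$, that they compute the local indices, and that $\widehat A^{(0)}$ is invertible at their endpoints. For small $|t|$ the signatures of $\widehat A^{(t)}$ at these endpoints are constant. By Lemma~\ref{lem:cauchy}(b), the numbers $k_j:=\Ind_{I_j}(\widehat A^{(t)})^{-1}$ do not depend on $t$.

The matrix $\widehat L^{(t)}$ is Hermitian, so $\widehat H(\cdot,\varphi+t)$ has the form $\widehat D+\widehat B^*(\widehat A^{(t)})^{-1}\widehat B$ with $\widehat B,\widehat D$ analytic. Lemma~\ref{lem:cauchy}(a) gives
\[
\sum_{j=1}^s\big|\Ind_{I_j}\widehat H(\cdot,\varphi\pm t)-k_j\big|\le E(\pm t).
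\]
Add the two inequalities and use the triangle inequality.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $H$ be admissible and palindromic. Suppose that, for every $\eta\in S^1$, $H_\eta$ has a $*$-palindromic linear system matrix with state dimension $n$, and that its coefficients depend continuously on $\eta$. Then $n\ge\delta(H)+\kappa(H)$.
\end{corollary}

\begin{proof}
Fix $\eta\in S^1$. For small $t\neq0$ we have $\delta(H_{\eta e^{it}})=\delta(H)$ by Lemma~\ref{lem:kalman}(c). The number $E(t)$ is the part of $n-\delta(H_{\eta e^{it}})$ contributed by the unit circle, so $E(t)\le n-\delta(H)$. Theorem~\ref{th:obstruction} yields $\kappa_\eta(H)\le n-\delta(H)$.
\end{proof}

\section{Zero local indices and M\"obius transforms}\label{sec:mobius}

Throughout this section, $H$ is an $m\times m$ admissible palindromic matrix and $\delta:=\delta(H)$. The goal is Theorem~\ref{th:zero}, and the plan is as follows. We first fix one value $\eta$ of $y$. A M\"obius transform, chosen according to $\eta$, turns the problem into one about a self-adjoint operator on a Hermitian space over $\K$. We show that $\kappa_\eta(H)$ is the only obstruction to solving that problem. The local solutions are then patched together with the help of Lemma~\ref{lem:kalman}(b).

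Write $H=N/q$, where $q\in\C[z,y]$ is the least common denominator. Fix $\eta\neq0$ and put $\cO:=\cO_\eta$. Since $H$ is admissible, there is $\gamma=e^{i\theta_c/2}$, with $\theta_c$ real, such that $q(-\gamma^2,\eta)\neq0$. Consider the transformation
\begin{equation}\label{eq:mobius}
F(z,y)\longmapsto \bar\gamma\,(1-ix)\,F\Big(\gamma^2\,\frac{1+ix}{1-ix},\,y\Big),
\end{equation}
and let $G(x,y)$ be the image of $H$. This transformation is a bijection on linear system matrices. It commutes with taking transfer functions and preserves validity at $\eta$. In the new variable $x^\sim=x$, and $F$ is palindromic if and only if its image is fixed by $^\sim$. For real $x$ and $\varphi$,
\begin{equation}\label{eq:GH}
G(x,e^{i\varphi})=\sqrt{1+x^2}\;\widehat H(\theta_c+2\arctan x,\varphi).
\end{equation}
By Lemma~\ref{lem:cauchy}(c), Cauchy indices can be computed from $G$.

Let $d$ be an upper bound for the degrees of $N$ and $q$ in $z$. The polynomial $(1-ix)^dq\big(\gamma^2\frac{1+ix}{1-ix},y\big)$ has leading coefficient $(-i)^dq(-\gamma^2,y)$ in $x$, which is a unit of $\cO$. Dividing by this unit gives a monic $f\in\cO[x]$ of degree $d$ such that $fG\in\cO[x]^{m\times m}$ has degree at most $d+1$. Hence
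\begin{equation}\label{eq:expansion}
G=xD_1+D_0+\sum_{j\ge0}G_jx^{-j-1},\qquad D_0,D_1,G_j\in\cO^{m\times m},
\end{equation}
and all these coefficients are fixed by $^\sim$. Define
\[
\cX:=\K[x]^m\big/\{v\in\K[x]^m: Gv\in\K[x]^m\}.
\]
By the Smith--McMillan form of $G$, this space has dimension $\delta$ over $\K$. Let $T$ be multiplication by $x$ on $\cX$, so that $f(T)=0$. A \emph{lattice} is a finitely generated $\cO$-submodule of $\cX$ that spans $\cX$; it is free of rank $\delta$. As $f$ is monic, the image $\cY_0$ of $\cO[x]^m$ in $\cX$ is a $T$-invariant lattice. We write $[\,\cdot\,]_{-1}$ for the coefficient of $x^{-1}$ in an expansion at infinity.

The first lemma ignores the structure. It is the usual realization over a ring \cite{RWK}.

\begin{lemma}\label{lem:unstructured}
For every $\eta\neq0$, $H$ has a strongly minimal linearization over $\K$ that is valid at $\eta$.
\end{lemma}

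\begin{proof}
Let $B:\K^m\to\cX$ send a constant vector to its class, and let $C:\cX\to\K^m$ be given by $Cv=[Gv]_{-1}$. Then $G_j=CT^jB$. In a basis of $\cY_0$, the matrices of $T,B,C$ have entries in $\cO$. So \eqref{eq:statespace} is a system matrix of $G$ with state dimension $\delta$ that is valid at $\eta$. Now invert \eqref{eq:mobius} and use Lemma~\ref{lem:kalman}(a).
\end{proof}

\begin{lemma}\label{lem:local}
Let $\eta=e^{i\varphi}\in S^1$.
\begin{itemize}
\item[\rm(a)] The local indices $\iota_H(\theta,\varphi)$ exist and are integers, and $\kappa_\eta(H)\le\delta-\delta(H_\eta)$. In particular, $\kappa_\eta(H)=0$ for all but finitely many $\eta\in S^1$.
\item[\rm(b)] If $\kappa_\eta(H)=0$, then $H$ has a palindromic strongly minimal linearization over $\K$ that is valid at $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\eta|=1$, the involution $^\sim$ maps $\cO$ to itself. The maximal ideal of $\cO$ is generated by $\tau:=i(\eta-y)/(\eta+y)$, which satisfies $\tau^\sim=\tau$ and $\tau(\eta e^{it})=\tan(t/2)$. We proceed in five steps.

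\begin{enumerate}
\item \emph{A maximal lattice.} The formula $\langle u,v\rangle:=[u^\sim Gv]_{-1}$ defines a form on $\cX$ that is Hermitian with respect to $^\sim$, and $T$ is self-adjoint. The form is nondegenerate: if $\langle u,v\rangle=0$ for all $u$, then $Gv$ is a polynomial. For a lattice $\cY$, let
\[
\cY^\#:=\{v\in\cX:\langle\cY,v\rangle\subseteq\cO\}
\]
be the dual lattice. It is $T$-invariant if $\cY$ is. Call $\cY$ \emph{integral} if $\cY\subseteq\cY^\#$.

By \eqref{eq:expansion}, $\cY_0$ is integral. Every integral lattice containing $\cY_0$ lies in the Noetherian module $\cY_0^\#$. So there is a lattice $\cY\supseteq\cY_0$ that is maximal among the integral $T$-invariant ones.

In a basis of $\cY$, the Gram matrix $J$ and the matrices of $T$ and of the map $B$ of Lemma~\ref{lem:unstructured} have entries in $\cO$. They satisfy $J^\sim=J$, $(JT)^\sim=JT$ and $G_j=B^\sim JT^jB$. Thus
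\begin{equation}\label{eq:S}
S:=\begin{bmatrix}-J(xI-T)&JB\\ B^\sim J&D_0+xD_1\end{bmatrix}=S^\sim
\end{equation}
is a system matrix of $G$. It is strongly minimal over $\K$, because its state dimension is $\delta$.

\item \emph{The Gram matrix.} Let $s\geq 0$ be the least integer with $\tau^s\cY^\#\subseteq\cY$. If $s\ge2$, then $\cY+\tau^{s-1}\cY^\#$ is a strictly larger $T$-invariant lattice. It is integral, because
\[
\langle\tau^{s-1}u,\tau^{s-1}v\rangle=\tau^{s-2}\langle\tau^su,v\rangle\in\cO\qquad\text{for }u,v\in\cY^\#.
\]
This contradicts maximality. Hence $s\le1$, which means that $\tau J^{-1}$ has entries in $\cO$.

Let $c:=\delta-\rank J(\eta)$. After a constant change of basis and a block elimination over $\cO$, we have $J=\diag(J_0,\tau J_1)$, where $J_0(\eta)$ is invertible and $J_1\in\cO^{c\times c}$. The matrix $J_1(\eta)$ is invertible too, since $s\le1$. Partition $T=[T_{kl}]_{k,l=0,1}$ conformally. The symmetry of $JT$ gives $J_0T_{01}=\tau(J_1T_{10})^\sim$, and so $T_{01}(\eta)=0$. It also shows that the complex pencils
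\[
A_k(x):=J_k(\eta)\big(xI-T_{kk}(\eta)\big),\qquad k=0,1,
\]
are Hermitian.

\item \emph{The pencil $A_1$.} Suppose that $v\in\C^c\setminus\{0\}$ satisfies $T_{11}(\eta)v=\xi v$ and $v^*J_1(\eta)v=0$. Let $w\in\cX$ have coordinates $\tau^{-1}\left[\begin{smallmatrix}0\\v\end{smallmatrix}\right]$. Then
\[
w\in\cY^\#\setminus\cY,\qquad \langle w,w\rangle=\tau^{-1}v^*J_1v\in\cO,\qquad Tw-\xi w\in\cY .
\]
So $\cY+\cO w$ is a larger integral $T$-invariant lattice, which is impossible.

Hence $v^*J_1(\eta)v\neq0$ for every eigenvector $v$ of $T_{11}(\eta)$. This rules out nonreal eigenvalues, because $\xi\,v^*J_1(\eta)v$ is real. It rules out Jordan chains, because an eigenvector $v=(T_{11}(\eta)-\xi I)u$ for the real eigenvalue $\xi$ would satisfy $v^*J_1(\eta)v=u^*J_1(\eta)(T_{11}(\eta)-\xi I)v=0$. It also forces $J_1(\eta)$ to be definite on each eigenspace. Distinct eigenspaces are $J_1(\eta)$-orthogonal. Therefore $A_1(x)$ is congruent to
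\begin{equation}\label{eq:A1}
\bigoplus_{\xi}\epsilon_\xi\,(x-\xi)I_{c_\xi},\qquad \epsilon_\xi=\pm1,\qquad\sum_\xi c_\xi=c,
\end{equation}
where the $\xi$ are distinct real numbers. We put $\epsilon_\xi c_\xi=0$ for all other real $\xi$.

\item \emph{The local indices.} Let $A(x,y):=J(xI-T)$, and fix a real $a$ with $f(a,\eta)\neq0$. Since $f(T)=0$ and $T(\eta)$ is block triangular, $A_0(a)$ and $A_1(a)$ are invertible. The off-diagonal blocks of $A(a,y)$ are $O(\tau)$, so the Schur complement of its first diagonal block is $\tau(A_1(a)+O(\tau))$. Consequently, for small $t\ne0$,
\begin{equation}\label{eq:sig}
\sig A(a,\eta e^{it})=\sig A_0(a)+\sgn(t)\sig A_1(a).
\end{equation}
For small $t\neq0$, the pencil $S(\cdot,\eta e^{it})$ is a strongly minimal linearization of $G(\cdot,\eta e^{it})$ by Lemma~\ref{lem:kalman}(c). Then $G(\cdot,\eta e^{it})$ and $A(\cdot,\eta e^{it})^{-1}$ have the same local degrees at real points. By Lemma~\ref{lem:cauchy}(a), they have the same Cauchy indices.

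Take any real $\xi$, and $a<\xi<b$ such that $f(\cdot,\eta)$ has no root in $[a,b]\setminus\{\xi\}$. Lemma~\ref{lem:cauchy}(b), \eqref{eq:A1} and \eqref{eq:sig} give, for small $t\neq 0$,
\[
\Ind_{[a,b]}G(\cdot,\eta e^{it})=\tfrac12\big(\sig A_0(b)-\sig A_0(a)\big)+\sgn(t)\,\epsilon_\xi c_\xi .
\]
By \eqref{eq:GH}, the local index at $(\theta_c+2\arctan\xi,\varphi)$ exists and equals $\epsilon_\xi c_\xi$. The local index at $(\theta_c+\pi,\varphi)$ is zero, because $q(-\gamma^2,\eta)\ne0$. Hence $\kappa_\eta(H)=c$.

\item \emph{Conclusion.} The infinite block Hankel matrix $[G_{k+l}(\eta)]_{k,l\ge0}$ has rank $\delta(H_\eta)$. Since $G_{k+l}=(T^kB)^\sim J\,T^lB$, this rank is at most $\rank J(\eta)=\delta-c$. Together with Lemma~\ref{lem:kalman}(c), this proves (a). If $\kappa_\eta(H)=0$, then $J(\eta)$ is invertible and \eqref{eq:S} is valid at $\eta$. Inverting \eqref{eq:mobius} proves (b).\qedhere
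\end{enumerate}
\end{proof}

The patching relies on a standard property of modules over a principal ideal domain.

\begin{lemma}\label{lem:patch}
For each $\eta\neq0$ let $Q^{(\eta)}\in\cG$ be a matrix over $\K$, with $Q^{(\eta)}=I$ outside a finite set $\Sigma$. Then there is $Q\in\cG$ such that, for every $\eta\neq0$, the matrix $(Q^{(\eta)})^{-1}Q$ and its inverse have entries in $\cO_\eta$.
\end{lemma}

\begin{proof}
Let $[\,U^{(\eta)}\ \ V^{(\eta)}\,]$ and $[\,U\ \ V\,]$ be the first block rows of $Q^{(\eta)}$ and $Q$. We need $(U^{(\eta)})^{-1}U$ to be invertible over $\cO_\eta$, and $(U^{(\eta)})^{-1}(V-V^{(\eta)})$ to have entries in $\cO_\eta$.

Put $g:=\prod_{\eta\in\Sigma}(y-\eta)$. For large $k$, the $\Lambda$-module $\mathcal M:=\bigcap_{\eta\neq0}U^{(\eta)}\cO_\eta^n$ lies between $g^k\Lambda^n$ and $g^{-k}\Lambda^n$. So it is free of rank $n$. Let the columns of $U$ be a basis of $\mathcal M$.

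By Hermite interpolation there are matrices $U'$ and $V$ over $\K$, with no finite poles outside $\Sigma$, such that $(U^{(\eta)})^{-1}(U'-U^{(\eta)})$ and $(U^{(\eta)})^{-1}(V-V^{(\eta)})$ vanish at $\eta$ for each $\eta\in\Sigma$. This $V$ is as required. The columns of $U'$ belong to $\mathcal M$, so $U'=UZ$ with $Z$ over $\Lambda$. For $\eta\in\Sigma$, the product of $(U^{(\eta)})^{-1}U\in\cO_\eta^{n\times n}$ and $Z$ equals $I$ at $\eta$, so the first factor is invertible over $\cO_\eta$. For $\eta\notin\Sigma$, argue in the same way with $g^kI$ in place of $U'$.
\end{proof}

\begin{theorem}\label{th:zero}
Let $H$ be admissible and palindromic, with $\kappa(H)=0$. Then $H$ has a palindromic linear system matrix with state dimension $\delta(H)$ that has coefficients over $\Lambda$ and is valid at every $\eta\neq0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}(b), $H$ has a palindromic strongly minimal linearization $L$ over $\K$. A palindromic pencil is valid at $\eta$ if and only if it is valid at $\eta':=1/\bar\eta$. So the finite set $\Sigma$ of nonzero points where $L$ is not valid is invariant under $\eta\mapsto\eta'$. We choose $Q^{(\eta)}\in\cG$ as follows.
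\begin{itemize}
\item If $\eta\notin\Sigma$, then $Q^{(\eta)}:=I$.
\item If $\eta\in\Sigma\cap S^1$, then Lemmas~\ref{lem:local}(b) and \ref{lem:kalman}(b) provide $Q^{(\eta)}$ such that $(Q^{(\eta)})^\sim LQ^{(\eta)}$ is valid at $\eta$.
\item If $\eta\in\Sigma$ and $|\eta|<1$, then Lemmas~\ref{lem:unstructured} and \ref{lem:kalman}(b) provide two matrices, which we name $Q^{(\eta')}$ and $Q^{(\eta)}$, such that $(Q^{(\eta')})^\sim LQ^{(\eta)}$ is valid at $\eta$.
\end{itemize}
Take $Q$ from Lemma~\ref{lem:patch} and put $W^{(\eta)}:=(Q^{(\eta)})^{-1}Q\in\cG$. For $0<|\eta|\le1$,
\[
Q^\sim LQ=(W^{(\eta')})^\sim\,\Big[(Q^{(\eta')})^\sim LQ^{(\eta)}\Big]\,W^{(\eta)} .
\]
The middle factor is valid at $\eta$, and the two block triangular outer factors are invertible over $\cO_\eta$. So $Q^\sim LQ$ is valid at $\eta$. Being palindromic, it is valid at every $\eta\ne0$. Its coefficients therefore have entries in $\bigcap_{\eta\neq0}\cO_\eta=\Lambda$.
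\end{proof}

\section{Cancellation of local indices and the least state dimension}\label{sec:main}

If $\kappa(H)>0$, we append to $H$ scalar functions with the opposite local indices. The point of the next lemma is that a single moving pole can visit any number of prescribed points with any prescribed signs, provided that the values of $y$ are distinct. This is why the cost is the maximum of the numbers $\kappa_\eta(H)$ and not their sum.

\begin{lemma}\label{lem:scalar}
Let $s\ge0$, let $\varphi_1,\dots,\varphi_s\in[0,2\pi)$ be distinct, and let $\theta_j\in[0,2\pi)$ and $\sigma_j=\pm1$ for $j=1,\dots,s$. There is an admissible palindromic scalar function $h$ with $\delta(h)=1$ such that $\iota_h(\theta_j,\varphi_j)=\sigma_j$ for all $j$, and $\iota_h=0$ at the other points of $[0,2\pi)^2$.
\end{lemma}

\begin{proof}
Consider the real homogeneous polynomials of degree $s$ in $\cos(\varphi/2)$ and $\sin(\varphi/2)$. One of them is $\rho(\varphi):=\prod_j\sin((\varphi-\varphi_j)/2)$. By interpolation there are two more, $a$ and $b$, with
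\[
\big(a(\varphi_j),b(\varphi_j)\big)=\sigma_j\rho'(\varphi_j)\big(\cos(\theta_j/2),\sin(\theta_j/2)\big)\neq(0,0).
\]
Adding real multiples of $\rho$ to $a$ or $b$ preserves these conditions, so we can take $b\not\equiv0$. The binary forms $a,b,\rho$ have no common complex projective root. Hence, after adding a generic multiple of $\rho$ to $a$, neither do $a$ and $b$. Define $h$ by
\begin{equation}\label{eq:h}
\widehat h(\theta,\varphi)=\frac{\rho(\varphi)}{a(\varphi)\sin(\theta/2)-b(\varphi)\cos(\theta/2)} .
\end{equation}
Multiplication by $e^{is\varphi/2}$ turns $\rho,a,b$ into polynomials $\tilde\rho,\tilde a,\tilde b$ in $y=e^{i\varphi}$, where $\tilde a$ and $\tilde b$ have no common root. Then
\[
h(z,y)=\frac{2z\,\tilde\rho(y)}{i\,\tilde a(y)(1-z)-\tilde b(y)(1+z)}
\]
is rational and admissible. It is palindromic because $\widehat h$ is real.

For each real $\varphi$, the denominator in \eqref{eq:h} has exactly one zero $\theta$ modulo $2\pi$. This zero is simple and depends continuously on $\varphi$. So $\delta(h_\eta)=1$ for generic $\eta\in S^1$, and $\delta(h)=1$. Where $\rho(\varphi)\neq0$, the sign of the residue is locally constant and the local indices vanish. At $\varphi=\varphi_j$ the denominator is $\sigma_j\rho'(\varphi_j)\sin((\theta-\theta_j)/2)$. Thus $\widehat h(\cdot,\varphi_j+t)$ has its pole near $\theta_j$, with residue $2\sigma_jt+O(t^2)$. This gives the required local indices.
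\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{th:main}
Let $R\in\C(z,y)^{m\times m}$ be admissible, let $\alpha\in\C\setminus\{0\}$, and put $H:=(\alpha+\bar\alpha z)R$. For an integer $n\ge0$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $R$ is para-Hermitian and $n\ge\delta(H)+\kappa(H)$.
\item[\rm(b)] There is a matrix $M(y)$ of Laurent polynomials such that, for every $\eta\in\C\setminus\{0\}$, the pencil $M(\eta)+zM^\sim(\eta)$ is a system matrix of $H_\eta$ with state dimension $n$.
\item[\rm(c)] There is a continuous matrix function $M$ on $S^1$ such that, for every $\eta\in S^1$, the $*$-palindromic pencil $M(\eta)+zM(\eta)^*$ is a system matrix of $H_\eta$ with state dimension $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c). If (c) holds, then $\widehat H$ is a Schur complement of a Hermitian matrix at almost every point of $\R^2$. So $H$ is palindromic and $R$ is para-Hermitian. Corollary~\ref{cor:lower} then gives (a).

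Assume (a), and let $r:=n-\delta(H)\ge\kappa(H)$. We construct the pencil in (b) in three steps.
\begin{enumerate}
\item For each of the finitely many $\varphi\in[0,2\pi)$ with $\kappa_{e^{i\varphi}}(H)>0$, make a list in which each point $(\theta,\varphi)$, $0\le\theta<2\pi$, appears $|\iota_H(\theta,\varphi)|$ times. Every list has at most $r$ entries.
\item For $k=1,\dots,r$, collect the $k$th entries of those lists that have one. These points have distinct values of $\varphi$. Lemma~\ref{lem:scalar} gives a function $h_k$ whose local index is $-\sgn\iota_H$ at these points and zero elsewhere in $[0,2\pi)^2$. Then
\[
\widetilde H:=\diag(H,h_1,\dots,h_r)
\]
is admissible and palindromic, with $\delta(\widetilde H)=n$ and $\kappa(\widetilde H)=0$.
\item Apply Theorem~\ref{th:zero} to $\widetilde H$, and delete the last $r$ rows and columns of the resulting pencil. The state matrix and the palindromic structure are unchanged, and the transfer function becomes $H$.\qedhere
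\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:minimal}
Let $R$ be admissible and para-Hermitian, and let $H$ be as in Theorem~\ref{th:main}. A pencil as in Theorem~\ref{th:main}{\rm(b)} can be strongly minimal for all but finitely many $\eta$ if and only if $\kappa(H)=0$. It is then strongly minimal at every $\eta\neq0$ with $\delta(H_\eta)=\delta(H)$. Each of the following conditions implies $\kappa(H)=0$:
\begin{itemize}
\item[\rm(i)] $\delta(H_\eta)$ is constant on $S^1$, as happens when $R$ does not depend on $y$;
\item[\rm(ii)] the least common denominator of $R$ has no zeros on the torus;
\item[\rm(iii)] $R$ is positive semidefinite at the points of the torus where it is defined.
\end{itemize}
\end{corollary}

\begin{proof}
The first two assertions follow from Theorem~\ref{th:main} and Lemma~\ref{lem:kalman}. Condition (i) suffices by Lemma~\ref{lem:local}(a). Under (ii), all the Cauchy indices in Definition~\ref{def:index} are zero.

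Assume (iii). In the form \eqref{eq:rellich} of $\theta\mapsto R(e^{i\theta},\eta)$, with $\eta\in S^1$, all the $d_j$ are even and all the $\epsilon_j$ equal $1$. The matrix $\widehat H$ is obtained on multiplying by $2\operatorname{Re}(\alpha e^{-i\theta/2})$. This factor has simple zeros, located where $e^{i\theta}=\omega:=-\alpha/\bar\alpha$. By \eqref{eq:localformula}, only these points contribute to the Cauchy index. Up to a sign that does not depend on $\eta$, each contributes the number of partial multiplicities of $\omega$ as a pole of $R_\eta$. This number is the same for all but finitely many $\eta$, as one sees by evaluating at $y=\eta$ a reduction of $R$ to its local Smith--McMillan form at $\omega$ over $\K$. So all the local indices vanish.
\end{proof}

\begin{remark}\label{rem:unstructured}
Without structure, $\delta(H)$ states always suffice. To see this, use Lemma~\ref{lem:unstructured} at every point of $\Sigma$ in the proof of Theorem~\ref{th:zero}, and apply Lemma~\ref{lem:patch} separately to the left and to the right factors. Hence $\kappa(H)$ is exactly the cost of the palindromic structure. By Lemma~\ref{lem:local}(a), this cost is at most the largest drop of $\delta(H_\eta)$ on $S^1$, and so at most $\delta(H)$.
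\end{remark}

\begin{remark}
A matrix $R$ is para-skew-Hermitian, i.e., $R^\sim=-R$, if and only if $iR$ is para-Hermitian. Theorem~\ref{th:main} therefore holds for para-skew-Hermitian matrices and $*$-anti-palindromic pencils $M-zM^\sim$, with $\kappa(iH)$ in place of $\kappa(H)$.
\end{remark}

\begin{example}
Let $\alpha=1$, $c:=y+y^{-1}$ and $R_0:=i(z+1)/(z-1)$. For $R=cR_0$ we have
\[
\widehat H(\theta,\varphi)=\frac{4\cos\varphi\,\cos^2(\theta/2)}{\sin(\theta/2)} .
\]
The residue at $\theta=0$ is $8\cos\varphi$. So $\delta(H)=1$, $\iota_H(0,\pm\pi/2)=\mp1$ and $\kappa(H)=1$. Each $H_\eta$ with $\eta\in S^1$ has a $*$-palindromic linearization with at most one state, but a continuous family needs two. An optimal one is
\[
\left[\begin{array}{cc|c}0&1-z&1+z\\ z-1&0&-\frac i2c(1+z)\\ \hline 1+z&\frac i2c(1+z)&0\end{array}\right].
\]
More generally, $R=R_0\diag(cI_k,I_{d-k})$ gives $\delta(H)=d$ and $\kappa(H)=k$. Thus all the pairs with $0\le\kappa\le\delta$ occur.
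\end{example}

\begin{example}
With $\alpha$ and $c$ as above, let
\[
R=\frac{c(1+z)^2}{c^2(1+z)^2+(1+2z)(2+z)} .
\]
This function has no poles on the torus, and $\delta(H)=2$. Its poles in $z$ involve $\sqrt{4c^2+9}$, so the stable part used in \cite[Section 5]{DNQV} is not rational in $y$. Also, $\delta(H_\eta)$ drops to $0$ at $\eta=\pm i$. Nevertheless, as Corollary~\ref{cor:minimal} predicts, there is a palindromic system matrix of $H$ with two states that is valid at every $\eta\neq0$:
\[
\left[\begin{array}{cc|c}c(1+z)&-1-2z&0\\ -2-z&-c(1+z)&1+z\\ \hline 0&1+z&0\end{array}\right].
\]
\end{example}

\section{Linearizations in more than one variable}\label{sec:more}

In this section the entries of a system matrix are Laurent polynomials in all the variables. Minimality at a point is defined by the same rank conditions as before.

\subsection{Construction of system matrices that are linear in both variables}\label{subsec:both}

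To treat two variables $z_1,z_2$ on an equal footing, we consider system matrices of the form
\begin{equation}\label{eq:bilinear}
L(z_1,z_2)=M_0+z_1M_1+z_2M_1^*+z_1z_2M_0^*,
\end{equation}
with $M_0,M_1$ constant. These are the polynomial matrices that satisfy $z_1z_2L^\sim=L$. Their transfer functions satisfy
\begin{equation}\label{eq:bisym}
z_1z_2H^\sim=H .
\end{equation}
If $R$ is para-Hermitian, then both $(1+z_1z_2)R$ and $(1+z_1)(1+z_2)R$ satisfy \eqref{eq:bisym}.

For an integer $j$, the change of variables
\begin{equation}\label{eq:monomial}
z=z_1z_2,\qquad y=z_2(z_1z_2)^j
\end{equation}
is an automorphism of $(\C\setminus\{0\})^2$. It preserves the torus, the Laurent polynomials and the involution $^\sim$. It turns \eqref{eq:bisym} into $zH^\sim=H$. The irreducible curves $y=\eta$ are different for different $j$, and a denominator has finitely many irreducible factors. So any rational matrix is admissible in the variables \eqref{eq:monomial} for all but finitely many $j$.

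\begin{theorem}\label{th:both}
Let $H\in\C(z_1,z_2)^{m\times m}$ satisfy \eqref{eq:bisym}. Compute $\kappa(H)$ in any variables \eqref{eq:monomial} in which $H$ is admissible. Then $H$ has a system matrix \eqref{eq:bilinear} that is minimal at all but finitely many points of $(\C\setminus\{0\})^2$ if and only if $\kappa(H)=0$. In particular, such a system matrix exists for $(1+z_1z_2)R$ whenever $R$ is para-Hermitian and satisfies {\rm(ii)} or {\rm(iii)} of Corollary~\ref{cor:minimal}.
\end{theorem}

\begin{proof}
Suppose that such an $L$ exists, and write it in the variables $z,y$. Let $\eta\in S^1$. Choose $z_0\neq0$ such that $H$ is analytic and $L$ is minimal at $(z_0,\eta)$. Near that point there are analytic matrices with $AX+BY=I$ and $X'A+Y'C=I$. Then $A^{-1}B=X'B+Y'(H-D)$ and $A^{-1}=X+A^{-1}BY$ are analytic there. So $A_\eta$ is regular for every $\eta\in S^1$, and Theorem~\ref{th:obstruction} applies to $L^{(t)}=L(\cdot,\eta e^{it})$. For small $t\neq0$ this system matrix is minimal on $S^1$, so $E(t)=0$ by Rosenbrock's theorem. Hence $\kappa_\eta(H)=0$.

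Conversely, let $\kappa(H)=0$ and let $L$ be given by Theorem~\ref{th:zero}. For all but finitely many $\eta$, $L_\eta$ is minimal everywhere. For the remaining $\eta\ne0$, it is minimal outside the finitely many eigenvalues of $A_\eta$. It remains to lower the degrees in $z_1,z_2$. For this we combine Higman's linearization trick \cite{Higman} with the block structure of \cite[Theorem 5.2]{DNQV}.

Consider the matrices $UP^{-1}V$, where $U,V$ are constant and $P=P_0+z_1P_1+z_2P_2$ is invertible on $(\C\setminus\{0\})^2$. They include the constants, the $z_k^{-1}$, and the $z_k$, which is the $(1,2)$ entry of $\left[\begin{smallmatrix}1&-z_k\\0&1\end{smallmatrix}\right]^{-1}$. They are closed under sums, by taking a block diagonal $P$. They are closed under products, because
\[
(UP^{-1}V)(U'P'^{-1}V')=\begin{bmatrix}U&0\end{bmatrix}\begin{bmatrix}P&-VU'\\0&P'\end{bmatrix}^{-1}\begin{bmatrix}0\\V'\end{bmatrix}.
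\]
So every Laurent polynomial matrix has this form. Write $\frac12L=UP^{-1}V$ and, with $z=z_1z_2$, set
\[
\widetilde L:=\begin{bmatrix}0&-P&V\\ -zP^\sim&0&zU^*\\ zV^*&U&0\end{bmatrix}.
\]
This matrix is of the form \eqref{eq:bilinear}. Its leading $2\times2$ block submatrix is invertible on $(\C\setminus\{0\})^2$, with Schur complement $\frac12L+\frac12zL^\sim=L$. Take as the states of $\widetilde L$ these two blocks together with the states of $L$. Block elimination shows that the transfer function is $H$, and that $\widetilde L$ is minimal at the same points of $(\C\setminus\{0\})^2$ as $L$. The last assertion follows from Corollary~\ref{cor:minimal}.
\end{proof}

\begin{remark}
Exceptional points cannot be avoided in general, even without structure. Suppose that $m=1$ and that $L$ is minimal at a point. If $A$ is invertible there, then $H$ is analytic there. Otherwise the kernel of $[\,-A\ \ B\,]$ is spanned by a vector $\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$ with $Cv\ne0$, so $L$ is invertible and $1/H$ is analytic. Hence no system matrix is minimal at a common zero of the coprime numerator and denominator of $H$.
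\end{remark}

\subsection{A counterexample in three variables}\label{subsec:three}

The equivalence of (b) and (c) in Theorem~\ref{th:main} fails if $y$ is replaced by two variables $y_1,y_2$. Put $s:=y_1+y_1^{-1}$ and
\[
p:=y_2+y_2^{-1}+s+6,\qquad q:=z+z^{-1}+s+5,\qquad R:=p/q .
\]
Both $p$ and $q$ are positive when $|z|=|y_1|=|y_2|=1$.

\begin{prop}\label{prop:three}
The function $H=(1+z)R$ has a continuous family of $*$-palindromic linear system matrices with two states over $|y_1|=|y_2|=1$. It has no palindromic linear system matrix with two states whose coefficients are Laurent polynomials in $y_1,y_2$ and whose state matrix is regular for all $y_1,y_2\neq0$.
\end{prop}

\begin{proof}
For $|y_1|=|y_2|=1$, the polynomial $zq$ has one simple root $\mu$ in the open unit disk. Then $R=r_0+r_1/(z-\mu)+z\bar r_1/(1-\bar\mu z)$, where $\mu$, $r_1$ and the real number $r_0$ are continuous in $y_1,y_2$. The pencil of \cite[Theorem 5.2]{DNQV},
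\[
\left[\begin{array}{cc|c}0&\mu-z&r_1\\ \bar\mu z-1&0&1+z\\ \hline \bar r_1z&1+z&r_0(1+z)\end{array}\right],
\]
is the required continuous family.

Let $\mathcal A$ be the ring of Laurent polynomials in $z,y_1,y_2$. The quadratics $zq$ in $z$ and $y_2p$ in $y_2$ are monic with constant term $1$. Their discriminants are $(s+3)(s+7)$ and $(s+4)(s+8)$. Neither of these nor their product is a square in $\C(y_1)$. Hence $q$ is irreducible. Also, the quotient of $\mathcal A$ by $\mathfrak p:=(p,q)$ is free of rank four over $\C[y_1,y_1^{-1}]$ and embeds in a biquadratic extension of $\C(y_1)$. So $\mathfrak p$ is prime and does not contain $z\pm1$. The localization of $\mathcal A/(q)$ at $\mathfrak p$ is a discrete valuation ring with maximal ideal $(p)$. Its valuation $\nu$ is invariant under $^\sim$, because $p^\sim=p$ and $q^\sim=q$.

Suppose that a system matrix as in the second assertion exists. Then $zq$ divides $\det A$, and the quotient does not depend on $z$ and has no zeros with $y_1,y_2\neq 0$. So $\det A=uq$ for a unit $u$ of $\mathcal A$. Let $N:=\adj A$. The identity
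\[
\operatorname{tr}(N\,\partial_zA)=\partial_z\det A\equiv u(1-z^{-2})\pmod q
\]
shows that some entry of $N$ is not in $\mathfrak p$. By polarization, $v^*Nv\notin\mathfrak p$ for some constant vector $v$.

From $H=D+zB^\sim A^{-1}B$ we get $u(1+z)p\equiv zB^\sim NB$ modulo $q$. The matrix $N$ has rank one modulo $q$, and $zN^\sim=N$. With $w:=v^*NB$, it follows that
\[
(v^*Nv)\,u(1+z)\,p\equiv z\,(B^\sim Nv)(v^*NB)=z^2w^\sim w\pmod q .
\]
Taking valuations gives $1=2\nu(w)$, a contradiction.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We have extended the linearization theorem of \cite{DNQV} to admissible para-Hermitian rational matrices in two variables. The least state dimension of a $*$-palindromic family of linear system matrices of $(\alpha+\bar\alpha z)R$ is $\delta+\kappa$, for continuous and for Laurent polynomial coefficients alike. Strong minimality for all but finitely many values of the parameter is possible exactly when the local indices vanish, and this is the case for admissible spectral densities. The same condition decides the existence of palindromic system matrices that are linear in both variables and minimal at all but finitely many points with nonzero coordinates.

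Several questions remain open. We have not bounded the degree in $y$ of the coefficients in Theorem~\ref{th:main}, and we make no claim of optimal size in Theorem~\ref{th:both}. Our pencils may have complex coefficients when $R$ is real, and their numerical construction has not been analyzed. Finally, Proposition~\ref{prop:three} shows that in three variables there are obstructions that do not come from poles on the torus, and it would be interesting to describe all of them.

\end{document}
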